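\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Exact Worst-Case Number of Generic Controller Modes for Parameter Identifiability of Analytic Families of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many linear time-invariant modes a switching controller needs in order to make an uncertain linear plant identifiable from noise-free closed-loop data. The plants are observable, depend analytically on $M\ge1$ parameters, have distinct transfer functions, and share no uncontrollable eigenvalue. For such families, Battistelli and Tesi proved that $2M+1$ generic modes suffice. We determine the exact worst-case number for every controller order $q$. It is $2M+1$ for $q=0$, $M+1$ for $q=1$, and $\max\{1+\lfloor 2M/(q+1)\rfloor,\,2+\lfloor M/q\rfloor\}$ for $q\ge2$. We also show that, with $m$ inputs and $p$ outputs, two generic modes of order $m+p$ discern all observable plants with distinct transfer functions, whatever their order. For $m\ge2$, this fails for generic two-mode controllers of any smaller positive order. In both results the modes are visited repeatedly, according to one finite switching signal that serves all plants up to a given order.
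\end{abstract}

\section{Introduction}

Whether the parameters of a plant can be recovered from data collected under feedback is a classical question in control. It arises in fault diagnosis, controller reconfiguration and adaptive control, where an added probing signal is often unacceptable. An alternative to probing is to switch among several linear time-invariant (LTI) controllers, called modes. This paper asks how many modes are needed.

We work with \emph{discerning} controllers, under which two different plants cannot produce the same data unless both loops are at rest. For finite uncertainty sets, a single generic LTI controller is discerning under mild assumptions \cite{Ba13,BBT14}. The closest earlier result is due to Battistelli and Tesi \cite[Theorem~1]{BT15}; see also the journal article \cite{BT18}. For an analytic family of dimension $M$, they showed that $2M+1$ generic modes suffice, regardless of the controller order. Their proof requires each pair of plants to have coprime closed-loop characteristic polynomials in some mode. Each mode thus acts as one scalar experiment, and the bound comes from Sontag's theorem \cite{So02}, in which $2M+1$ is optimal for general analytic experiments.

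Related facts are known in stochastic identification. There, informative data can be obtained by shifting between regulators \cite{SLG76}, or from one controller that is complex enough relative to the model \cite{GBBM09,BGM10}. Those results rely on persistent excitation by noise. Here the only excitation is an unknown initial state, and every nonzero initial state must be handled.

We exploit the fact that the modes are not separate experiments, because the controller state is handed from one mode to the next. This leads to two results.

First, under the hypotheses of \cite{BT15} and for $M\ge1$, a generic controller with $N$ modes of order $q$ is globally discerning as soon as
\begin{equation}\label{eq:main}
N(q+1)>2M\qquad\text{and, if } q\ge2,\qquad (N-1)\,q>M .
\end{equation}
Whenever (\ref{eq:main}) fails, the conclusion fails for some family of dimension $M$. Hence $2M+1$ is optimal only for static controllers. One controller state lowers the number of modes to $M+1$, and $M+1$ states lower it to two.

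Second, if the numbers $m$ of inputs and $p$ of outputs are fixed, the dependence on $M$ can be removed. Two generic modes of order $m+p$ discern all observable plants with distinct transfer functions, with no regularity assumption on the uncertainty set.

The saving has a cost in the switching signal. In \cite{BT15} one visit to each mode is enough, whereas we cycle through the modes finitely many times with generic durations. As in \cite{BT15}, a single signal serves all pairs of plants, and the observation interval can be arbitrarily short.

Section II sets up the problem. Section III gives the exact number of modes, and Section IV treats controllers that do not depend on the uncertainty set. Section V contains an example and Section VI concludes. The proofs are collected in the Appendix.

\emph{Notation.} The symbol $\col$ stacks its arguments, and $e_i$ is the $i$-th unit vector. For a subspace $V$, $V^\perp$ is the space of row vectors that annihilate it. A subset of a Euclidean space is \emph{thin} if it lies in a countable union of analytic submanifolds of positive codimension. A property is \emph{generic} if it holds outside a thin set. It then holds on a residual set of full measure.

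\section{Framework and objectives}

The setting is that of \cite{BT15}. The plant $\mathcal P(\theta)$ is
\begin{equation}
\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and $\theta$ in a known bounded set $\Theta$. The controller is
\begin{equation}
\dot\xi=F_\sigma\xi-G_\sigma y,\qquad u=H_\sigma\xi-K_\sigma y,
\end{equation}
with $\xi\in\R^q$. The switching signal $\sigma$ takes values in $\{1,\dots,N\}$ and has finitely many jumps on bounded intervals. We set
\[
\nu=N-1,\qquad L_i=\begin{bmatrix}-K_i&H_i\\-G_i&F_i\end{bmatrix},
\]
and identify the controller with $(L_1,\dots,L_N)\in\R^{N(m+q)(p+q)}$. A plant $(A,B,C)$ and a mode $L$ give the closed-loop matrix
\begin{equation}\label{eq:Psi}
\Psi(L)=\begin{bmatrix}A-BKC&BH\\-GC&F\end{bmatrix},\qquad \Psi_i=\Psi(L_i).
\end{equation}
The measured signal is $z=\col(u,y)$.

\begin{definition}
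A switching signal on an interval $\mathcal I$ \emph{discerns} two plants if the two closed loops produce data with $\|z-z'\|_{L_2(\mathcal I)}\ne0$ for every nonzero quadruple $(x_0,\xi_0,x_0',\xi_0')$ of initial states. The controller is \emph{globally discerning} if, on every interval of positive length, there is one switching signal that discerns $\mathcal P(\theta)$ and $\mathcal P(\theta')$ for all $\theta\ne\theta'$ in $\Theta$.
\end{definition}

Our objective is the least $N$ for which this property is generic, under the hypotheses of \cite[Theorem~1]{BT15}:

\begin{enumerate}
\item[\bf A1.] $\Theta$ lies in an analytic manifold $\mathcal M$ of dimension $M$, on which $A,B,C$ are analytic.
\item[\bf A2.] Every $\mathcal P(\theta)$, $\theta\in\mathcal M$, is observable.
\item[\bf A3.] For $\theta\ne\theta'$ in $\mathcal M$, the plants $\mathcal P(\theta)$ and $\mathcal P(\theta')$ have (a) different transfer functions and (b) no common uncontrollable eigenvalue.
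\end{enumerate}

One mode suffices for $M=0$ \cite{BT15}, so we take $M\ge1$.

\section{Main results}

We first replace coprimeness by a geometric test that involves all modes at once. Given observable plants $(A,B,C)$ and $(A',B',C')$, possibly of different orders, let
\[
\bar A=\diag(A,A'),\qquad \bar B=\col(B,B'),\qquad \bar C=[\,C\ \ 0\,].
\]
Let $\Phi_i$ be the matrix (\ref{eq:Psi}) formed from $(\bar A,\bar B,\bar C)$ and $L_i$. Denote by $\mathcal V$ the largest subspace of
\[
\{(x,x',\xi):\ Cx=C'x'\}
\]
that is invariant under $\Phi_1,\dots,\Phi_N$.

\begin{lemma}\label{lem:signal}
Fix a controller.
\begin{enumerate}
\item[(i)] If $\mathcal V\ne0$, no switching signal discerns the two plants.
\item[(ii)] Suppose that $q=0$ or that $(F_1,H_1)$ is observable. Given $n$, put $k=2(n+q)$ and $d=2n(n+m+p)+k$. Let $\sigma$ run $k(d+1)$ times through the cycle $1,\dots,N$. For generic durations of the visits, $\sigma$ discerns every pair of observable plants of order at most $n$ for which $\mathcal V=0$.
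\end{enumerate}
\end{lemma}

This lemma combines the known observability test for switched systems \cite{SGL02} with the universal-input argument of Sussmann \cite{Su79} and Sontag \cite{So02}. We make no attempt to minimize the number of visits. Generic durations can be arbitrarily small, so it remains to decide when $\mathcal V=0$ for all pairs.

Let $\mathcal O$ be the set of controllers such that $F_1$ has simple eigenvalues, $(F_1,H_1)$ is observable, and $F_1,\dots,F_N$ have no common nonzero proper complex invariant subspace. For $q=0$, $\mathcal O$ is the whole space. For $N\ge2$, the complement of $\mathcal O$ lies in a proper algebraic set. Indeed, the three conditions are Zariski open, and they can be met with $F_1$ diagonal and $F_2$ a cyclic shift.

The next lemma concerns a single plant. For this reason it will be weighed against $M$ parameters instead of $2M$.

\begin{lemma}\label{lem:irr}
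Let $q\ge1$, $N\ge2$, and let $(A,B,C)$ be minimal. The controllers in $\mathcal O$ for which $\Psi_1,\dots,\Psi_N$ have a common nonzero proper complex invariant subspace form a set of codimension at least $(N-1)q$.
\end{lemma}

The least $N$ that satisfies (\ref{eq:main}) is
\begin{equation}\label{eq:Nstar}
N^\star(M,q)=
\begin{cases}
2M+1,&q=0,\\
M+1,&q=1,\\
\max\left\{1+\left\lfloor\dfrac{2M}{q+1}\right\rfloor,\ 2+\left\lfloor\dfrac Mq\right\rfloor\right\},&q\ge2.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let {\bf A1}--{\bf A3} hold with $M\ge1$. If $N\ge N^\star(M,q)$, a generic controller with $N$ modes of order $q$ is globally discerning.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $M\ge1$, $q\ge0$ and $1\le N<N^\star(M,q)$. There is a family of first-order plants satisfying {\bf A1}--{\bf A3}, with $\mathcal M$ connected and $\Theta$ compact, such that:
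\begin{enumerate}
\item[(i)] if $N(q+1)\le2M$, no controller with $N$ modes of order $q$ is globally discerning;
\item[(ii)] otherwise, the controllers with $N$ modes of order $q$ that are not globally discerning contain a nonempty open set.
\end{enumerate}
\end{theorem}

Thus $N^\star(M,q)$ is the exact threshold for genericity, in the worst case over all families of dimension $M$ with any numbers of inputs and outputs. For every $q\ge1$ it is at most $M+1$. It equals two exactly when $q\ge M+1$ or $q=M=1$. The case $q=0$ of Theorem~\ref{thm:main} is the result of \cite{BT15}.

The two inequalities in (\ref{eq:main}) have different origins. If $\mathcal V$ leaves the controller state unconstrained, each mode must satisfy on average $q+1$ equations, against the $2M$ parameters of a pair. If $\mathcal V$ constrains the controller state, one of the two loops is reducible on its own, and Lemma~\ref{lem:irr} applies.

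\begin{remark}
Our use of ``generic'' follows \cite{So02}. In \cite{BT15} the word is defined as open and dense, but openness can fail even for $N=2M+1$. Take $\dot x=(1+\theta)u_1+\theta^3u_2$ and $y=x$, with $\Theta=[-1,1]$, $K_1=K_2=0$ and $K_3=\col(-\varepsilon^2,1)$. For $\varepsilon=0$, the pole $-\theta^3$ of the third mode separates all parameters. For $0<\varepsilon\le1$, the values $\theta=\pm\varepsilon$ give identical loops in every mode.
\end{remark}

\subsection{Adding a stability requirement}

The perturbation argument of \cite[Theorem~2]{BT15} carries over to the smaller number of modes.

\begin{corollary}\label{cor:stab}
Under the hypotheses of Theorem~\ref{thm:main}, let an LTI controller $L_0$ of order $q$ stabilize $\mathcal P(\theta)$ for all $\theta$ in a compact set $\bar\Theta\subseteq\Theta$. Then $L_0$ has a neighborhood $\mathcal G$ such that almost every controller in $\mathcal G^N$ is globally discerning and makes the loop exponentially stable under arbitrary switching for all $\theta\in\bar\Theta$.
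\end{corollary}

\section{Controllers independent of the uncertainty set}

The families in Theorem~\ref{thm:sharp} have many inputs or outputs when $M$ is large. We now fix $m$ and $p$, and drop {\bf A1} and {\bf A3}(b).

\begin{definition}
A controller is \emph{universal} if, for every $n$ and every interval of positive length, one switching signal discerns all pairs of observable plants of order at most $n$ with different transfer functions.
\end{definition}

A universal controller is globally discerning for every family of observable plants of order $n$ with distinct transfer functions. The signal may depend on $n$, but the controller does not.

\begin{theorem}\label{thm:univ}
Let $q\ge1$, $\nu=N-1\ge1$, and
\[
r_0=\max\{1,\ q-\lfloor p/\nu\rfloor\},\qquad \kappa=\nu(q+1)-m-p+1 .
\]
\begin{enumerate}
\item[(i)] If $r_0\kappa\ge m$, every controller outside a proper algebraic set is universal.
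\item[(ii)] Suppose that $r_0\kappa<m$, and that either $r_0=1$ or $p$ leaves remainder $0$ or $1$ on division by $\nu$. Then there is a nonempty open set of controllers each of which fails, under every switching signal, to discern some two minimal plants with different transfer functions.
\end{enumerate}
\end{theorem}

Part (i) applies in particular when $(N-1)(q+1)\ge2m+p-1$. By part (ii), the condition $r_0\kappa\ge m$ is exact whenever $N\le3$, $p=1$ or $q=1$. We do not claim that it is necessary outside the cases of part (ii). Setting $\nu=1$ gives the following.

\begin{corollary}\label{cor:two}
A generic two-mode controller of order $q\ge1$ is universal if and only if $q\ge m+p$ when $m\ge2$, and if and only if $q\ge p$ when $m=1$.
\end{corollary}

\section{An example}

Consider a family that satisfies {\bf A1}--{\bf A3} with $M=6$. The bound of \cite{BT15} is $13$ modes at every order, while (\ref{eq:Nstar}) gives
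\[
\begin{array}{c|cccccccc}
q&0&1&2&3&4&5&6&\ge7\\\hline
N^\star(6,q)&13&7&5&4&3&3&3&2
\end{array}
\]
At $q=6$, the first inequality in (\ref{eq:main}) already holds with $N=2$, and it is the second one that forces a third mode.

Next, let $m=p=2$, and let all $M=4n$ coefficients of a canonical form of a minimal plant of order $n$ be uncertain. The bound of \cite{BT15} is $8n+1$ modes. By Theorem~\ref{thm:univ}, each of the following generic choices works for every $n$: two modes of order four, three modes of order two, or four modes of order one.

\section{Conclusions}

We have determined, for every controller order, the worst-case number of generic modes that makes a family satisfying {\bf A1}--{\bf A3} identifiable. Controller states can replace modes until only two modes remain, and the order needed for this is bounded by the number of inputs plus the number of outputs. The exact threshold for universality in the cases left open by Theorem~\ref{thm:univ}, and the effect of using fewer modes on noise sensitivity, remain to be studied.

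\section*{Appendix}

\subsection{Preliminaries}

We use standard dimension theory for semialgebraic and semianalytic sets \cite{BCR98,BM88}, as in the proof of \cite[Theorem~2]{So02}. Projections do not increase dimension. The dimension of a set is at most that of its projection plus the largest dimension of a fiber. The real points of a complex constructible set of dimension $j$ have real dimension at most $j$. These facts give the following principle.

\smallskip
\noindent{\bf (D)} \emph{Consider a semialgebraic condition on plant matrices and controller. Let the plant matrices be analytic functions on a $j$-dimensional analytic manifold. Suppose that, at each point of the manifold, the controllers satisfying the condition have codimension greater than $j$. Then their union over the manifold is thin.}
\smallskip

All conditions to which (D) is applied below are first-order statements about matrices and subspaces. They are semialgebraic by the Tarski--Seidenberg theorem.

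Put $\mathbf A=\diag(\bar A,0)$, $\mathbf B=\diag(\bar B,I_q)$ and $\mathbf C=\diag(\bar C,I_q)$, so that $\Phi_i=\mathbf A+\mathbf BL_i\mathbf C$. We need three elementary facts about observable plants.

\smallskip
\noindent{\bf (F1)} \emph{If $S$ is $\Psi(L)$-invariant and $Cx=0$ on $S$, then $(x,\xi)\mapsto\xi$ is injective on $S$ and intertwines $\Psi(L)$ with $F$.}

Indeed, $\Psi(L)(x,\xi)=(Ax+BH\xi,F\xi)$ on $S$. So $\{x:(x,0)\in S\}$ is an $A$-invariant subspace of $\ker C$, and it is zero.

\smallskip
\noindent{\bf (F2)} \emph{On a $\Phi_i$-invariant subspace of $\{Cx=C'x'\}$, the projections onto $(x,\xi)$ and $(x',\xi)$ are injective, and they intertwine $\Phi_i$ with the closed-loop matrices of the two plants.}

The intertwining follows from $Cx=C'x'$. The kernel of the first projection is an $A'$-invariant subspace of $\ker C'$, and symmetrically for the second. Together with (F1), this shows that $\mathbf C$ cannot vanish on such a subspace unless the subspace is zero.

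\smallskip
\noindent{\bf (F3)} \emph{If the transfer functions differ, there is a row vector $g$, depending only on the plants, such that $\ell_0=(g,0)\in\mathcal V^\perp$ and $w=g\bar B\ne0$.}

To see this, let $\bar D=[\,C\ \ {-C'}\,]$ and let $j$ be least with $\bar D\bar A^j\bar B\ne0$. Then $[\,\bar D\ \ 0\,]\Phi_i^j=[\,\bar D\bar A^j\ \ 0\,]$, and we take a suitable row of $\bar D\bar A^j$.

\smallskip
Finally, invariance of $\mathcal V$ gives
\begin{equation}\label{eq:key}
(\ell\mathbf B)\,L_i\,(\mathbf Cv)=-\ell\mathbf Av,\qquad \ell\in\mathcal V^\perp,\ v\in\mathcal V .
\end{equation}
The right-hand side does not depend on $i$.

\subsection{The switching signal}

\emph{Proof of Lemma~\ref{lem:signal}:} (i) If $0\ne(x,x',\xi)\in\mathcal V$, the initial states $(x,\xi)$ and $(x',\xi)$ give the same data under every signal.

(ii) Run the two closed loops in parallel, with output $z-z'$. Denote the state and output matrices of mode $i$ by $\tilde\Psi_i$ and $\tilde\Lambda_i$. The state dimension is at most $k$. Let $\tilde{\mathcal V}$ be the largest subspace invariant under all $\tilde\Psi_i$ and annihilated by all $\tilde\Lambda_i$. By the usual descending-chain argument, it is the common kernel of the products $\tilde\Lambda_i\tilde\Psi_{i_l}\cdots\tilde\Psi_{i_1}$ with $0\le l\le k-1$.

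Along a mode-1 trajectory in $\tilde{\mathcal V}$ we have $y=y'$ and $u=u'$. Hence $e=\xi-\xi'$ satisfies $\dot e=F_1e$ and $H_1e=0$, so $e=0$. Thus $\tilde{\mathcal V}$ embeds in $\mathcal V$.

Fix the two plant orders; there are finitely many choices. Let $\Omega$ consist of the pairs of observable plants with $\tilde{\mathcal V}=0$, together with a nonzero initial state. It is open in a Euclidean space of dimension at most $d$.

Divide $\sigma$ into $d+1$ blocks of $k$ cycles. The output energy over a block is analytic in the point of $\Omega$ and in the durations. The state $v$ at the start of a block is nonzero, since transition matrices are invertible. Suppose the energy vanished for all values of the $kN$ durations $\tau_l$ of that block. Then
\[
\tilde\Lambda_{i_l}e^{\tilde\Psi_{i_{l-1}}\tau_{l-1}}\cdots e^{\tilde\Psi_{i_1}\tau_1}v\equiv0
\]
for each visit $l$. Every word of length at most $k-1$ is a subsequence of the first $k-1$ cycles, and the last cycle supplies every $\tilde\Lambda_i$. Differentiation at $\tau=0$ therefore gives $v\in\tilde{\mathcal V}=0$, a contradiction.

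Let $\Sigma_j$ be the analytic set of points of $\Omega$ and durations of the first $j$ blocks for which the output vanishes on these blocks. We have shown that the fibers of $\Sigma_j\to\Sigma_{j-1}$ have dimension at most $kN-1$. Hence
\[
\dim\Sigma_{d+1}\le d+(d+1)(kN-1)<(d+1)kN,
\]
and the projection of $\Sigma_{d+1}$ onto the durations is thin. \qedp

\subsection{Three codimension estimates}

\begin{lemma}\label{lem:weights}
Let $(A,B,C)$ be arbitrary. Fix a complex vector $v=(x,\xi)$ with $y=Cx\ne0$, and a complex row $\ell=(g,\eta)$ with $(gB,\eta)\ne0$. The set of complex $L$ such that $\ell\Psi(L)^jv=0$ for all $j\ge1$ has codimension at least $q$. If $\eta=0$, it has codimension at least $q+1$.
\end{lemma}

\emph{Proof:} Give the entries of $H,K,F,G$ the weights $1,2,3,4$, respectively. The zero set of finitely many nonconstant polynomials has dimension at most that of the zero set of their top-weight parts. For equal weights, this follows by intersecting the projective closure with the hyperplane at infinity. The general case reduces to it through the finite map that raises each variable to the power of its weight.

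Write $\Psi(L)^jv=(x_j,\xi_j)$, so that
\[
x_{j+1}=(A-BKC)x_j+BH\xi_j,\qquad \xi_{j+1}=F\xi_j-GCx_j .
\]
By induction,
\begin{align*}
x_1&=-BKy+(\text{weight}\le1),\\
x_j&=-BHF^{j-2}Gy+(\text{weight}\le3j-2),&&j\ge2,\\
\xi_j&=-F^{j-1}Gy+(\text{weight}\le3j),&&j\ge1.
\end{align*}
The explicit terms have weights $2$, $3j-1$ and $3j+1$.

Suppose $\eta\ne0$. The top parts of the first $q$ equations are $\eta F^{j-1}Gy=0$, $1\le j\le q$. They imply that $Gy$ lies in an $F$-invariant subspace $S\subseteq\ker\eta$. If $\dim S=t$, then $S$ has $t(q-1-t)$ parameters and imposes $t(q-t)+(q-t)$ independent linear conditions on $(F,G)$. The codimension is therefore at least $q$.

Suppose $\eta=0$, and put $w=gB\ne0$. The top parts of the first $q+1$ equations are $wKy=0$ and $(wH)F^{j-1}Gy=0$, $1\le j\le q$. The first is one condition on $K$. The others define a set of codimension at least $q$ in $(F,G,H)$: either $wH=0$, which is $q$ conditions, or the preceding count applies with $wH$ in place of $\eta$. \qedp

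\smallskip
The next estimate refines the genericity of coprimeness proved in \cite{Ba13} by also counting eigenvectors.

\begin{lemma}\label{lem:eig}
Let two observable plants with $m$ inputs and $p$ outputs, of any orders, satisfy (a) and (b) of {\bf A3}. Consider the triples formed by $J\in\mathbb C^{m\times p}$, $\lambda\in\mathbb C$, and a nonzero vector $(x,x')$ up to scale, such that
\[
Cx=C'x',\qquad (A+BJC)x=\lambda x,\qquad (A'+B'JC')x'=\lambda x' .
\]
They form a set of dimension at most $mp-1$.
\end{lemma}

\emph{Proof:} Let $E_\lambda$ be the space of $(x,x',u)$ with
\[
\lambda x=Ax+Bu,\qquad \lambda x'=A'x'+B'u,\qquad Cx=C'x'.
\]
By (b), one of the plants, say the first, is controllable at $\lambda$. Then $(x,u)$ lies in a space of dimension $m$, and it determines $x'$ by observability. So $\dim E_\lambda\le m$ for every $\lambda$. By (a), $\dim E_\lambda\le m-1$ for all but finitely many $\lambda$. Hence the pairs formed by $\lambda$ and a line in $E_\lambda$ have dimension at most $m-1$.

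A triple gives such a pair, with $u=JCx$. Observability implies $Cx\ne0$, so the equation $JCx=u$ imposes $m$ independent conditions on $J$. \qedp

\begin{lemma}\label{lem:silent}
Let $q\ge1$, $N\ge2$, and let $(A,B,C)$ be observable with transfer function $P\ne0$. The controllers in $\mathcal O$ for which $Cx$ vanishes on a nonzero common complex invariant subspace of the $\Psi_i$ have codimension at least $\nu q+1$.
\end{lemma}

\emph{Proof:} By (F1) and the definition of $\mathcal O$, the subspace projects isomorphically onto $\mathbb C^q$. It is thus a graph $x=X\xi$, with $CX=0$ and $XF_i=AX+BH_i$. It follows that
\begin{equation}\label{eq:silent}
P(s)H_i=-C(sI-A)^{-1}X\,(sI-F_i).
\end{equation}
So $P(s)H_i(sI-F_i)^{-1}$ does not depend on $i$. Expansion at infinity gives $P_0H_i=P_0H_1$, where $P_0$ is the first nonzero Markov parameter. This is at least $q$ conditions on each of $H_2,\dots,H_N$.

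There is one further condition on $L_1$. Let $F_1\zeta=\lambda\zeta$ with $\zeta\ne0$. If $\lambda$ is an eigenvalue of $A$, or if $P(\lambda)=0$, then $\lambda$ lies in a fixed finite set, which is a proper condition on $F_1$. Otherwise (\ref{eq:silent}) gives $P(\lambda)H_1\zeta=0$. This is a nontrivial linear condition on $H_1$, and $F_1$ has finitely many eigenlines. \qedp

\subsection{The exact number of modes}

\emph{Proof of Lemma~\ref{lem:irr}:} For a plant of order zero the set is empty, by the definition of $\mathcal O$. Otherwise the transfer function is nonzero. By Lemma~\ref{lem:silent}, we need only consider proper common invariant subspaces $V$ on which $Cx$ does not vanish identically.

Let $\gamma$ be the largest geometric multiplicity of an eigenvalue of $\Psi_1$. We claim that the modes $L_1$ with a given $\gamma$ have codimension at least $\gamma^2-1$. By controllability, $\{(x,u,\xi):\lambda x=Ax+Bu\}$ has dimension $m+q$ for each $\lambda$. An eigenspace of dimension $\gamma$ defines a $\gamma$-dimensional subspace of it, through $u=H_1\xi-K_1Cx$. Counting $\lambda$, there are $1+\gamma(m+q-\gamma)$ parameters. By observability, $(Cx,\xi)$ is injective on this subspace. So the relation $L_1\col(Cx,\xi)=\col(u,\lambda\xi)$ imposes $\gamma(m+q)$ independent conditions, and the claim follows.

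Now fix $L_1$. We select $\ell\in V^\perp$ and $v\in V$ from sets that depend only on $L_1$ and have projective dimension at most $\gamma-1$.

Take for $\ell=(g,\eta)$ a left eigenvector of $\Psi_1$ in $V^\perp$. Controllability gives $(gB,\eta)\ne0$.

To select $v$, let $S$ be the largest $\Psi_1$-invariant subspace on which $Cx=0$. By (F1), $\Psi_1|_S$ has simple eigenvalues, so it has finitely many invariant subspaces. Fix for each of them a complement in the whole state space. The subspace $S'=V\cap S$ is one of them, and $S'\ne V$. Choose an eigenvector of the map induced by $\Psi_1$ on $V/S'$, and let $v=(x,\xi)$ be its representative in the fixed complement of $S'$.

Then $v\in V\setminus S$. Also $Cx\ne0$, since otherwise the invariant subspace $S'+\mathbb Cv$ would lie in $S$. Geometric multiplicities do not increase on passing to a quotient, because left eigenvectors pull back. Hence $v$ ranges over a set of projective dimension at most $\gamma-1$, as required.

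Each of $L_2,\dots,L_N$ satisfies $\ell\Psi(L_i)^jv=0$ for all $j$. By Lemma~\ref{lem:weights}, for fixed $L_1$ these tuples have codimension at least $\nu q-2(\gamma-1)$. The total codimension is at least
\[
\gamma^2-1+\nu q-2(\gamma-1)=\nu q+(\gamma-1)^2\ge\nu q .
\]
\qedp

\smallskip
\emph{Proof of Theorem~\ref{thm:main}:} Since $N\ge2$, we may restrict attention to $\mathcal O$. By Lemma~\ref{lem:signal}, it suffices to show that the controllers with $\mathcal V\ne0$ for some $\theta\ne\theta'$ form a thin set. For such a pair, put
\[
Y=\mathbf C\mathcal V\subseteq\R^p\times\R^q .
\]
By (F1) and (F2), $Y\ne0$. We distinguish three cases, of which only the second occurs for $q=0$.

\smallskip
\emph{Case 1: $Y=0\times\R^q$.} At least one of the two plants has a nonzero transfer function. By (F2), the controller lies in the set of Lemma~\ref{lem:silent} for that plant. Condition (\ref{eq:main}) implies $\nu q+1>M$ for every $q\ge1$. So (D), applied on $\mathcal M$, shows that these controllers form a thin set.

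\smallskip
\emph{Case 2: $Y\supsetneq0\times\R^q$.} We show that, for a fixed pair, the codimension is at least $N(q+1)$.

First fix $(F_i,H_i)$, and form with each plant the cascade
\[
\dot x=Ax+BH_i\xi+Bu_1,\qquad \dot\xi=F_i\xi+u_2,\qquad y=Cx .
\]
Mode $i$ is the static feedback $J=-\col(K_i,G_i)$ around it. The cascade has transfer function $P(s)[\,I\ \ H_i(sI-F_i)^{-1}]$, and its uncontrollable eigenvalues are those of $(A,B)$. Therefore the quotients of the two cascades by their unobservable subspaces satisfy the hypotheses of Lemma~\ref{lem:eig}, with $m+q$ inputs.

Since $\mathcal V$ contains a state with $y\ne0$, the two quotients have a common nonzero output trajectory under $J$. The pairs of quotient states that give equal outputs thus form a nonzero invariant subspace, which contains a complex eigenvector. By Lemma~\ref{lem:eig},
\begin{equation}\label{eq:one}
\text{for each fixed }(F_i,H_i),\text{ the pair }(K_i,G_i)\text{ lies in a set of codimension}\ge1 .
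\end{equation}

Next apply (\ref{eq:key}) to $\ell_0$ from (F3) and to $\mathbf Cv=(0,\xi)$, with $\xi$ arbitrary. It gives $wH_i=wH_1$ for all $i$. Put $\eta=wH_1$.

If $\eta=0$, each $H_i$ satisfies $q$ conditions. With (\ref{eq:one}), the codimension is at least $N(q+1)$.

If $\eta\ne0$, consider $\ell_1=\ell_0\Phi_1\in\mathcal V^\perp$. We have $\ell_1\mathbf B=(\omega,\eta)$, where $\omega=(g\bar A-wK_1\bar C)\bar B$ depends only on the pair and on $L_1$. By (\ref{eq:key}),
\[
wH_i=\eta,\qquad \eta F_i+\omega H_i=\eta F_1+\omega H_1,\qquad i\ge2 .
\]
For fixed $L_1$, these are $2q$ independent conditions on each $(F_i,H_i)$. With (\ref{eq:one}), the codimension is at least $2\nu q+N\ge N(q+1)$.

Since $N(q+1)>2M$, (D) applies on the manifold of pairs $\theta\ne\theta'$.

\smallskip
\emph{Case 3: $Y\not\supseteq0\times\R^q$.} Suppose first that $q\ge2$. Let $V$ and $V'$ be the two projections of $\mathcal V$ in (F2), and let $\mathcal R$ and $\mathcal R'$ be the controllable subspaces of the plants. The space $\mathcal R\times\R^q$ is invariant under all $\Psi_i$, and the map induced on the quotient is the uncontrollable part of $A$. The same holds for the second plant.

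If $V\cap(\mathcal R\times\R^q)$ and $V'\cap(\mathcal R'\times\R^q)$ were both zero, each eigenvalue of $\Phi_1|_{\mathcal V}$ would be uncontrollable for both plants, contrary to {\bf A3}(b). So one of them, say the first, is nonzero. It does not contain $0\times\R^q$, because $Y$ does not. It is therefore a nonzero proper common invariant subspace for the loop around the controllable part of $\mathcal P(\theta)$, and this part is minimal. Since $\nu q>M$, Lemma~\ref{lem:irr} and (D), applied on $\mathcal M$, give a thin set.

Suppose now that $q=1$, so that $Y\cap(0\times\R)=0$. Fix the pair, and let $v$ be an eigenvector of $\Phi_1$ in the complexification of $\mathcal V$. By (F1) and (F2), $\mathbf Cv\ne0$, and hence the $y$-component of $\mathbf Cv$ is nonzero.

Apply Lemma~\ref{lem:eig} with $J=L_1$ to the two plants augmented as $(\diag(A,0),\diag(B,1),\diag(C,1))$. It shows that the pairs $(L_1,v)$, with $v$ up to scale, have dimension at most $(m+1)(p+1)-1$. Given $v$, each other mode satisfies $\ell_0\Phi_i^jv=0$ for all $j$. This has codimension at least $2$, by Lemma~\ref{lem:weights} for $(\bar A,\bar B,\bar C)$. The total codimension is at least $2\nu+1>2M$, and (D) applies on the manifold of pairs. \qedp

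\smallskip
\emph{Proof of Theorem~\ref{thm:sharp}:} (i) Following the secant idea of \cite[Section~3]{So02}, we construct an injective polynomial map $f$ from the sphere $S^M$ to $\R^{2M+1}$ whose secants take every direction.

For a unit vector $e$, take two small flat $M$-discs in $\R^{2M+1}$ whose centers differ by $e$ and whose tangent spaces, together with $e$, span the space. The map that sends a pair of points, one on each disc, to the direction of their difference is a local diffeomorphism at the centers. Its image therefore contains a fixed neighborhood of $e$ for all sufficiently small $C^1$ perturbations of the discs. By compactness, finitely many such pairs cover all directions.

Parametrize these discs by disjoint closed discs in $S^M$, and approximate the parametrizations in $C^1$ by one polynomial map $f$. Then add a small generic linear map $E$ to make $f$ injective. This is possible because $f(\theta)-f(\theta')+E(\theta-\theta')=0$ imposes $2M+1$ conditions on $E$ for each pair $\theta\ne\theta'$, and the pairs have dimension $2M$.

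Write $f=(a,b)$, with $b$ a row of length $m=2M$, and translate $f$ so that $b$ never vanishes. The plants
\[
\dot x=a(\theta)x+b(\theta)u,\qquad y=x,
\]
satisfy {\bf A1}--{\bf A3} on $\Theta=\mathcal M=S^M$. For any controller, the closed loop depends on $(a,b)$ only through the $N(q+1)\le2M$ linear forms given by $a-bK_i$ and $bH_i$. Their common kernel contains a nonzero vector, hence a secant of $f$. The two corresponding plants have identical closed loops in all modes.

(ii) Here $q\ge2$ and $\nu q\le M$, which together with $M\ge1$ imply $N\le M$. Take $m=N$, $p=M-N+1$, and
\[
\dot x=ax+bu,\qquad y=cx,\qquad c=\col(1,\tilde c).
\]
Let $(a,b)$ range over the unit sphere in $\R^{N+1}$ centered at $(0,2e_1^\top)$, and let $\tilde c$ range over $\R^{M-N}$. This defines a connected manifold $\mathcal M$ of dimension $M$. Let $\Theta$ be its part with $|\tilde c|\le1$. The plants are minimal, and the transfer function $cb/(s-a)$ determines $(a,b,c)$. So {\bf A1}--{\bf A3} hold.

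Consider the $Nq$ equations
\begin{equation}\label{eq:lb}
F_i\xi-G_ic=\lambda_i\xi,\qquad i=1,\dots,N,
\end{equation}
in the $q+M\ge Nq$ unknowns $(\xi,\tilde c,\lambda_1,\dots,\lambda_N)$. At $\xi=e_1$, $\tilde c=0$, $\lambda=0$, the derivatives in the $\lambda_i$ are $N$ independent columns. The other columns of the Jacobian are formed from the $F_i$ and the last $p-1$ columns of the $-G_i$. Choose these so that the Jacobian is onto. Choose the first column of $G_i$ equal to $F_ie_1$, so that (\ref{eq:lb}) holds at this point. Finally, choose $H_i$ and $K_i$ so that the vectors $u_i=H_i\xi-K_ic$ equal $0$ for $i=1$ and $e_i$ for $i\ge2$.

By the implicit function theorem, (\ref{eq:lb}) has a nearby solution for every nearby controller. The equations $a+bu_i=\lambda_i$, $i=1,\dots,N$, then define a line close to the $b_1$-axis, which meets the sphere in two points. These give two plants in $\Theta$ with the same $c$. For both, $(1,\xi)$ is an eigenvector of mode $i$ with eigenvalue $\lambda_i$, for every $i$. From this state they produce the same data under every signal. \qedp

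\smallskip
\emph{Proof of Corollary~\ref{cor:stab}:} For $\theta\in\bar\Theta$, let $\Pi(\theta)\succ0$ solve $\Psi(L_0)^\top\Pi+\Pi\Psi(L_0)=-I$. It is continuous in $\theta$. By compactness, $\Psi(L)^\top\Pi+\Pi\Psi(L)\preceq-I/2$ on $\bar\Theta$ for all $L$ in a neighborhood $\mathcal G$ of $L_0$. So $\Pi(\theta)$ defines a common Lyapunov function for any modes in $\mathcal G$. Theorem~\ref{thm:main} gives the rest. \qedp

\subsection{Universal controllers}

\emph{Proof of Theorem~\ref{thm:univ}(i):} The hypothesis gives $\kappa\ge1$. It also gives $\nu q\ge m$, since otherwise $\kappa<\nu$ and $r_0\kappa<q\nu<m$.

We show that the controllers with $\mathcal V\ne0$, for some observable pair with different transfer functions, lie in finitely many semialgebraic sets of positive codimension that do not depend on the plants. Their union lies in a proper algebraic set, as do the controllers with $(F_1,H_1)$ unobservable. Lemma~\ref{lem:signal} then proves the claim.

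Let $\Xi_1$ be the projection of $\mathcal V$ onto $\R^q$, and let $\Xi_0=\{\xi:(0,0,\xi)\in\mathcal V\}\subseteq\Xi_1$. Put
\[
r=\dim\Xi_1,\qquad d=\dim\Xi_0,\qquad c=r-d .
\]
The space $\mathcal V^\perp$ contains $0\times\Xi_1^\perp$, and its $\xi$-components fill $\Xi_0^\perp$.

Suppose $r=0$. Then $\mathbf C\mathcal V$ contains some $(y,0)\ne0$. By (\ref{eq:key}), $G_iy=0$ and $wK_iy=wK_1y$ for all $i$. These are $Nq+\nu$ conditions, while $w$ and $y$ up to scale have $m+p-2$ parameters. The codimension is at least $\kappa+q+1>0$.

Suppose $r\ge1$. Choose a subspace $Y_*\subseteq\mathbf C\mathcal V$ that contains $0\times\Xi_0$ and projects isomorphically onto $\Xi_1$. Choose $c$ elements $\ell\in\mathcal V^\perp$ whose $\xi$-components form a basis of $\Xi_0^\perp$ modulo $\Xi_1^\perp$. Let $W_*$ be spanned by the corresponding rows $\ell\mathbf B$, by $(w,0)$, and by $0\times\Xi_1^\perp$. Then $\dim Y_*=r$ and $\dim W_*=q-d+1$.

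By (\ref{eq:key}), all $L_i$ induce the same bilinear form on $W_*\times Y_*$. This form vanishes when the first argument is in $0\times\Xi_1^\perp$ or the second is in $0\times\Xi_0$. The data involved have the following numbers of parameters:
\[
\begin{array}{l|l}
\text{the flag }\Xi_0\subseteq\Xi_1& dc+r(q-r)\\
Y_*,\text{ given by a map }\Xi_1/\Xi_0\to\R^p& cp\\
W_*,\text{ given by }\R w\text{ and a map }\Xi_0^\perp/\Xi_1^\perp\to\R^m/\R w&(c+1)(m-1)\\
\text{the common form}& c(c+1)
\end{array}
\]
For fixed data, each mode satisfies $r(q-d+1)$ independent conditions. Subtracting the parameters, the codimension is at least
\[
e(r,d)=\nu r(q-d+1)+d-(r-d)(m+p-1)-(m-1).
\]

A second bound uses only the vanishing on $(0\times\Xi_1^\perp)\times Y_*$. This is $Nr(q-r)$ conditions, against at most $r(q-r)+rp$ parameters for $Y_*$. So the codimension is also at least $r[\nu(q-r)-p]$, which is positive for $1\le r<r_0$.

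For $r_0\le r\le q$, we have
\[
e(r,0)=r\kappa-m+1>0,\qquad e(r,r)=\nu r(q-r+1)+r-m+1\ge\nu q+r-m+1>0 .
\]
Since $e(r,d)$ is affine in $d$, it is positive for all $0\le d\le r$. \qedp

\smallskip
\emph{Proof of Theorem~\ref{thm:univ}(ii):} Put $r=r_0$ and $\mu=\min\{\nu,\lfloor(m-1)/r\rfloor\}$. We first check that
\begin{equation}\label{eq:room}
\nu(q-r)+(\nu-\mu)(r+1)\le p .
\end{equation}
By the definition of $r_0$, we have $\rho:=p-\nu(q-r)\ge0$, so (\ref{eq:room}) holds if $\mu=\nu$. If $r=1$ and $\mu=m-1$, then (\ref{eq:room}) is the hypothesis $\kappa\le m-1$. If $r\ge2$, then $\rho\le1$, and the hypothesis $r\kappa\le m-1$ reads $(r+1)(\nu r-m+1)\le\rho r$. This forces $\nu r\le m-1$, so $\mu=\nu$.

Consider the equations
\begin{equation}\label{eq:sub}
W L_i\begin{bmatrix}C\\I_r\\Z\end{bmatrix}=\begin{bmatrix}h\\A\\0\end{bmatrix},\qquad
W=\begin{bmatrix}w&0&0\\-B&I_r&0\\0&-Z&I_{q-r}\end{bmatrix},\qquad i=1,\dots,N.
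\end{equation}
The unknowns are a plant $(A,B,C)$ of order $r$, a matrix $Z\in\R^{(q-r)\times r}$, and rows $w\in\R^m$ and $h\in\R^r$. The equations say that the subspace $\xi=\col(x,Zx)$ is invariant in every mode, and that $wu=hx$ on it.

Suppose they hold with $(A,B,C)$ minimal and $w\ne0$. For a small vector $\beta$ with $C\beta\ne0$, the plant $(A-\beta h,B+\beta w,C)$ is minimal and has a different first Markov parameter. It has the same closed-loop trajectories on that subspace. It therefore suffices to find one controller, and one such solution, at which the differential of (\ref{eq:sub}) in the unknowns is onto. The implicit function theorem then supplies the open set.

Take any minimal $(A,B,C)$, with $Z=0$, $h=0$ and $w=e_m^\top$. Define $m\times r$ matrices $U_i$ by $[\,U_2\cdots U_{\mu+1}]=[\,e_1\cdots e_{\mu r}]$ and $U_i=0$ otherwise. Since $\mu r\le m-1$, we have $wU_i=0$. Let $\hat L_i$ consist of the first $p$ and the last $q-r$ columns of $L_i$. For any $\hat L_i$, the other $r$ columns can be chosen so that
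\[
L_i\col(C,I,0)=\col(U_i,\,A+BU_i,\,0),
\]
and then (\ref{eq:sub}) holds. The differential of the $i$-th equation is
\[
W\hat L_i\begin{bmatrix}\delta C\\\delta Z\end{bmatrix}
+\begin{bmatrix}\delta w\,U_i-\delta h\\-\delta B\,U_i-\delta A\\-\delta Z\,(A+BU_i)\end{bmatrix}.
\]
Since $W$ has full row rank, the matrices $W\hat L_i$ can be prescribed freely.

Split the rows into two groups. The first consists of the top $r+1$ rows of equations $1,\dots,\mu+1$. The second consists of the remaining $N(q-r)+(\nu-\mu)(r+1)$ rows, which number at most $p+q-r$ by (\ref{eq:room}). Let the rows of the $W\hat L_i$ be zero in the first group, and $t$ times distinct unit rows in the second.

The first group then involves only $(\delta h,\delta A,\delta w,\delta B)$, and by the choice of the $U_i$ it takes arbitrary values. With those variations fixed, the second group depends on $(\delta C,\delta Z)$ through $t$ times a surjective map plus a map independent of $t$. For large $t$ this is surjective, so the whole differential is onto. \qedp

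\smallskip
\emph{Proof of Corollary~\ref{cor:two}:} For $\nu=1$, the condition $r_0\kappa\ge m$ is necessary and sufficient by Theorem~\ref{thm:univ}. It reads
\[
\max\{1,q-p\}\,(q+2-m-p)\ge m .
\]
For $m=1$ this means $q\ge p$. For $m\ge2$, the left side is at most $m-1$ when $q\le m+p-1$, and at least $2m$ when $q\ge m+p$. \qedp

\end{document}
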